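# A (7/3 + ε)-Approximation Algorithm for the Lower Bounded Correlation Clustering Problem on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower bounded correlation clustering problem, the edges of an unweighted complete graph are labelled $+$ or $-$, and the vertices must be divided into clusters of at least $L$ vertices each. The objective is to minimize the number of positive edges between clusters plus the number of negative edges inside clusters. Ji, Dong, Du and Xu obtained the ratio 20 on graphs in which positive edges dominate at every vertex, and asked for a constant ratio on all complete graphs. We answer this question. For every fixed $\varepsilon>0$, we give a deterministic polynomial time $(7/3+\varepsilon)$-approximation algorithm. The labelling is arbitrary, $L$ is part of the input, and the lower bound is never violated. The ratio improves to $1+\varepsilon$ when the optimum is at most a fixed multiple of $L^2$.

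**Keywords:** Lower bounded · Correlation clustering · Approximation algorithm · Cluster LP

## 1 Introduction

Correlation clustering groups objects using only pairwise judgements of similarity. It was formulated by Bansal et al. [2]. The input is a complete graph with positive and negative edges. A *disagreement* of a partition is a positive edge between two clusters or a negative edge inside one, and we seek a partition with the fewest disagreements.

Charikar et al. [5] proved that the problem is APX-hard and gave a deterministic 4-approximation. Cohen-Addad et al. [6] went below 2 with the Sherali–Adams hierarchy. Cao et al. [4] introduced the *cluster LP*, which has a variable for every possible cluster, and obtained $1.485+\varepsilon$. Recent preprints reach $1.3865+\varepsilon$ [11] and $4/3-10^{-63}$ [1].

Several variants restrict the shape of the partition. For an upper bound on cluster sizes, Puleo and Milenkovic [18] gave a constant ratio and Ma et al. [17] reached $1.7537+\varepsilon$. For a bound on the number of clusters, a constant ratio appears in [9]. A lower bound on sizes raises a different difficulty. An oversized cluster can be cut up without affecting the others, whereas an undersized cluster needs vertices from elsewhere.

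Ji et al. [15] introduced the lower bounded problem; see also the journal version [16]. The main theorems of [15] give the ratio 20 on 4-positive edge dominant graphs and on $(5|V|/L-1)$-positive edge dominant graphs (Definition 2). A constant ratio on general complete graphs is posed there as an open question. To our knowledge, none has been published since.

This paper has two main contributions.

1. We give a deterministic polynomial time $(1+\varepsilon)$-approximation for instances whose optimum is at most $KL^2$, for all fixed $K$ and $\varepsilon$ (Theorem 1). This covers every instance in which $L$ is at least a fixed fraction of $|V|$.
2. We give a deterministic polynomial time $(7/3+\varepsilon)$-approximation for all labelled complete graphs and all $L\le |V|$, for every fixed $\varepsilon$ (Theorem 2).

We also observe that on the graph classes of [15], the single cluster $V$ is exactly optimal (Proposition 1).

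The main algorithm rounds the cluster LP of [4], strengthened by three-vertex inequalities of the Sherali–Adams type used in [6]. We solve it by approximate dual separation, following García-Soriano and Schohn [11]. Our separation problem has cubic terms and a size constraint, so we give a full proof. The rounding opens each set with probability exactly its LP value, which preserves the total size in expectation. Broder's min-wise hashing [3] makes similar sets unlikely to be open together. The central step is to show that the remaining overlaps cost at most about $4/3$ times the LP value.

Section 2 gives the definitions and the relaxation. Sections 3 and 4 present the two algorithms, and Sect. 5 lists open questions.

## 2 Lower Bounded Correlation Clustering Problem

Let $G=(V,E^+\cup E^-)$ be a labelled complete graph on $n$ vertices. Let $N(v)$ consist of $v$ and its positive neighbours, and put $d_v=|N(v)|$. We write $e(X)$ for the number of positive edges inside $X$, and $e(X,Y)$ for the number between disjoint sets $X$ and $Y$. For $S\subseteq V$, put
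$$c(S)=\frac12\sum_{v\in S}|N(v)\triangle S|=\frac12\sum_{v\in S}d_v+\frac{|S|^2}{2}-|S|-2e(S).\tag{1}$$
The number of disagreements of a partition $\mathcal C$ is
$$\mathrm{cost}(\mathcal C)=\sum_{C\in\mathcal C}c(C)=|E^+|+\sum_{C\in\mathcal C}\left[\binom{|C|}{2}-2e(C)\right].\tag{2}$$

**Definition 1 (Lower bounded correlation clustering problem).** Given $G$ and an integer $1\le L\le n$, call a partition of $V$ *feasible* if every cluster has at least $L$ vertices. The task is to find a feasible partition of minimum cost. This cost is denoted by $\mathrm{OPT}$.

**Definition 2 ([15]).** The graph is *$M$-positive edge dominant* if every vertex has at least $M$ times as many positive edges as negative edges.

The paper [15] assumes $L\le n/2$, so all graphs covered by its theorems are 3-positive edge dominant.

**Proposition 1.** *On a 3-positive edge dominant graph, $\{V\}$ is optimal for every $L$.*

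*Proof.* Each vertex has fewer than $n/4$ negative edges. It suffices to show that in any partition, at most half of the cut edges are negative. If all clusters have size at most $n/2$, then at least $n^2/4$ edges are cut, while $|E^-|\le n^2/8$. Otherwise, let $m<n/2$ vertices lie outside the largest cluster. At least $mn/2$ edges are cut. Every cut edge meets one of these $m$ vertices, so at most $mn/4$ cut edges are negative. □

From now on the labelling is arbitrary. Fix $\varepsilon\le 1/2$ such that $1/\varepsilon$ is an integer. Let $\mathcal T$ be the set of triangles with three positive edges. For $\tau\in\mathcal T$, put $d_\tau=\max_{v\in\tau}d_v$ and $\pi_\tau=2/(\varepsilon d_\tau)$. Our relaxation has a variable $z_S$ for every $S\subseteq V$ with $|S|\ge L$:
$$\begin{aligned}
\min\quad&\sum_S c(S)z_S+\sum_{\tau\in\mathcal T}\pi_\tau\xi_\tau\\
\text{s.t.}\quad&\sum_{S\ni v}z_S=1,&&\forall v\in V,\\
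&\sum_{S:\,|S\cap\tau|\ge2}z_S\le1+\xi_\tau,&&\forall\tau\in\mathcal T,\\
&z,\xi\ge0.
\end{aligned}\tag{3}$$
The first constraint covers each vertex once. The second reflects that at most one cluster of a partition contains two vertices of a triangle. We allow it to be violated at the price $\pi_\tau$, which keeps its dual variable small.

For a solution of (3), let $y_{uv}=\sum_{S\ni u,v}z_S$. Let $\mathrm{var}(z)=\sum_{\{u,v\}}y_{uv}(1-y_{uv})$, summed over unordered pairs. Then
$$\begin{aligned}
c(z):=\sum_Sc(S)z_S&=\sum_{uv\in E^+}(1-y_{uv})+\sum_{uv\in E^-}y_{uv}\\
&=\mathrm{var}(z)+\sum_{uv\in E^+}(1-y_{uv})^2+\sum_{uv\in E^-}y_{uv}^2.
\end{aligned}\tag{4}$$

Besides minimum cost flows and the ellipsoid method [14], we use two published results.

**Fact 1 ([5]).** Correlation clustering without size constraints has a deterministic polynomial time 4-approximation algorithm.

**Fact 2 (weak regularity [8, 10]).** Fix $\gamma'>0$. Given $U\subseteq V$, one can compute in deterministic polynomial time a partition $U_1,\dots,U_p$ of $U$, with $p$ bounded in terms of $\gamma'$, that has the following property. If $X,Y\subseteq U$ and $|X\cap U_i|=|Y\cap U_i|$ for all $i$, then $|e(X)-e(Y)|\le\gamma'|U|^2$.

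## 3 An Approximation Scheme for Instances with a Small Optimum

Fix a constant $K\ge1$. In this section we are given a number $D\ge L$, and we assume:

**(A)** $\mathrm{OPT}\le KLD$, and some optimal partition $\mathcal O$ has at most $3\,\mathrm{OPT}/D$ vertices in clusters of size less than $D$.

We will see that all but a constant number of clusters of $\mathcal O$ are close to clusters of an unconstrained solution. The objective is almost linear on these, and Fact 2 handles the others. Separating an easy part from a dense part is familiar from clustering with a fixed number of clusters [12].

Put $\gamma=\varepsilon/10^4$ and $\gamma'=\gamma^4/K^2$. Suppose we are given a family $\mathcal M$ of disjoint sets, disjoint classes $U_1,\dots,U_p$, and integers $n_{ji}$ for $j\le k$ and $i\le p$. A feasible partition into clusters $C_P$ $(P\in\mathcal M)$ and $C_1,\dots,C_k$ is *admissible* if
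$$|C_P\setminus P|\le\gamma D\quad\text{for all }P,\qquad |C_j\cap U_i|=n_{ji}\quad\text{for all }j,i.$$
Let $d_P(v)$ be the number of positive edges from $v$ to $P$. Define
$$\hat e_P(C)=e(P)-\sum_{v\in P\setminus C}\big(d_P(v)+\gamma D\big)+\sum_{v\in C\setminus P}d_P(v),$$
$$\Psi(\mathcal C)=|E^+|+\sum_{C\in\mathcal C}\binom{|C|}{2}-2\sum_{P\in\mathcal M}\hat e_P(C_P).$$

**Algorithm 1**

*Input:* $G$, $L$ and $D$. *Output:* a feasible partition.

1. Compute a partition $\mathcal P$ by Fact 1.
2. For every family $\mathcal M$ obtained from $\{P\in\mathcal P:|P|\ge D/2\}$ by omitting at most $22K/\gamma$ members, do Steps 3 and 4.
3. Let $U$ consist of the clusters in $\mathcal P\setminus\mathcal M$ and all vertices $v$ with $|N(v)\triangle P(v)|>\gamma D$, where $P(v)$ is the cluster of $v$ in $\mathcal P$. Apply Fact 2 to $U$.
4. For every $k\le11K/\gamma$ and every table $(n_{ji})$, find an admissible partition minimizing $\Psi$, if one exists.
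5. Return the cheapest of these partitions and $\{V\}$.

Each minimization in Step 4 is an integral minimum cost flow problem. Every vertex sends one unit to a cluster. Vertices outside $P$ reach $C_P$ through a common arc of capacity $\lfloor\gamma D\rfloor$. Vertices of $U_i$ reach $C_j$ through a common arc that must carry exactly $n_{ji}$ units. All other assignments use direct arcs. Every cluster sends at least $L$ units to the sink, and its $m$-th unit costs $m-1$. Up to a constant, the rest of $\Psi$ is a sum of assignment costs of single vertices. There are polynomially many such problems, so the algorithm runs in polynomial time.

Put $h=\mathrm{OPT}/D$, so that $h\le KL$. Call $P\in\mathcal P$ and $Q\in\mathcal O$ *matched* if $|Q|\ge D$ and $|P\triangle Q|\le\gamma D$. In that case $|P\cap Q|\ge3D/4$, so each cluster is matched at most once.

**Lemma 1.** *Under (A), the family $\mathcal M$ of matched clusters of $\mathcal P$ is tried in Step 2, and $\mathcal O$ has at most $11K/\gamma$ unmatched clusters. For this family,*
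$$\sum_{P,Q\text{ matched}}|P\triangle Q|\le14h,\qquad |U|^2\le 361K\,\mathrm{OPT}/\gamma^2.$$

*Proof.* Let $O(v)$ be the cluster of $v$ in $\mathcal O$. By (1), (2) and Fact 1,
$$\sum_v|N(v)\triangle P(v)|\le8\,\mathrm{OPT},\qquad\text{and hence}\qquad\sum_v|P(v)\triangle O(v)|\le10\,\mathrm{OPT}.$$
A matched pair contributes at least $(3D/4)|P\triangle Q|$ to the last sum. This proves the first inequality.

If $P(v)$ and $O(v)$ are not matched, then $|O(v)|<D$ or $|P(v)\triangle O(v)|>\gamma D$. At most $3h+10h/\gamma\le11h/\gamma$ vertices are of this kind. They include all vertices of unmatched clusters of either partition. Since $h\le KL\le KD$, there are at most $11K/\gamma$ unmatched clusters in $\mathcal O$, and at most $22K/\gamma$ unmatched clusters of size at least $D/2$ in $\mathcal P$. Finally, $|U|\le11h/\gamma+8h/\gamma$ and $h^2\le KLh\le K\,\mathrm{OPT}$. □

**Lemma 2.** *Under (A), some partition found in Step 4 costs at most $(1+\varepsilon)\mathrm{OPT}$.*

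*Proof.* Take $\mathcal M$ from Lemma 1. Let $Q_1,\dots,Q_k$ be the unmatched clusters of $\mathcal O$, and take $n_{ji}=|Q_j\cap U_i|$. Then $\mathcal O$ is admissible. Let $\mathcal C$ be the admissible partition found.

For any set $C$, writing $X=C\setminus P$ and $Y=P\setminus C$, we have
$$e(C)-\hat e_P(C)=e(X)+e(Y)+\gamma D|Y|-e(X,Y).$$
This is nonnegative when $|X|\le\gamma D$. It is at most $2\gamma D|P\triangle C|$ when $|P\triangle C|\le\gamma D$. By Lemma 1, its sum over the matched pairs is at most $28\gamma\,\mathrm{OPT}$.

Consider $v\in Q_j\setminus U$. The cluster $P(v)$ is matched to some $Q\ne Q_j$, and $v\in P(v)\setminus Q$. So there are at most $14h$ such vertices in total. Each has at most $\gamma D$ positive neighbours outside $P(v)$, and at most $\gamma D$ in $P(v)\cap Q_j$. Therefore $\sum_j[e(Q_j)-e(Q_j\cap U)]\le28\gamma\,\mathrm{OPT}$.

By (2), the inequality $\Psi(\mathcal C)\le\Psi(\mathcal O)$, and Fact 2,
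$$\begin{aligned}
\mathrm{cost}(\mathcal C)&\le\Psi(\mathcal C)-2\sum_je(C_j\cap U)\\
&\le\Psi(\mathcal O)-2\sum_je(Q_j\cap U)+2k\gamma'|U|^2\\
&\le(1+112\gamma+7942\gamma)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.\qquad\square
\end{aligned}$$

When $D=L$, the second part of (A) is automatic. Lemma 2 therefore gives the following theorem.

**Theorem 1.** *For fixed $K$ and $\varepsilon$, Algorithm 1 is a deterministic polynomial time $(1+\varepsilon)$-approximation algorithm on instances satisfying (A). With $D=L$, these include all instances with $\mathrm{OPT}\le KL^2$, and thus all instances with $L\ge n/\sqrt K$.*

## 4 An LP Rounding Algorithm for General Complete Graphs

The second algorithm opens sets that may overlap, so we first describe how an overlap is resolved. Let $S\ne T$ be sets and let $I=S\cap T$. For $v\in I$, put
$$\iota_v=|N(v)\cap I|,\qquad\alpha_v=|N(v)\cap(S\setminus T)|,\qquad\beta_v=|N(v)\cap(T\setminus S)|.$$
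Note that $\iota_v\ge1$. A *split* divides $I$ into a part $I_S$ awarded to $S$ and a part $I_T$ awarded to $T$. The set $S$ then loses its positive edges that meet $I_T$, and $T$ loses its positive edges that meet $I_S$. The *loss* of the split is twice the sum of these two counts:
$$2e(I)+2e(I_S,I_T)+2\sum_{v\in I_T}\alpha_v+2\sum_{v\in I_S}\beta_v .$$

We compare the split with $I_T=\{v:\alpha_v+\iota_v<\beta_v\}$ and the split with $I_S=\{v:\beta_v+\iota_v<\alpha_v\}$. We use the better one and denote its loss by $\ell(S,T)$. We have $2e(I)\le\sum_{v\in I}\iota_v$, and $e(I_S,I_T)$ is at most the sum of $\iota_v$ over either part. Hence
$$\ell(S,T)\le\sum_{v\in I}\big(\iota_v+2\min\{\beta_v,\alpha_v+\iota_v\}\big),\qquad
\ell(S,T)\le\sum_{v\in I}\big(\iota_v+2\min\{\alpha_v,\beta_v+\iota_v\}\big).\tag{5}$$

Put $J(S,T)=|S\cap T|/|S\cup T|$. Let $W$ be a set of $L$ vertices with the smallest values $d_v$, and put $d(W)=\sum_{v\in W}d_v$.

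**Algorithm 2**

*Input:* $G$, $L$ and the value $\mathrm{OPT}>0$, which will be guessed. *Output:* a feasible partition.

1. Compute a solution $(z,\xi)$ of (3) by Lemma 4.
2. Order $V$ uniformly at random. The *leader* of a set is its first vertex. Independently, each vertex opens at most one of the sets it leads, choosing $S$ with probability $z_S$. Let $\mathcal S$ be the family of open sets. (Lemma 7 makes this step deterministic.)
3. Split the intersection of every two sets of $\mathcal S$. For $S\in\mathcal S$, let $C_S$ consist of the vertices of $S\setminus W$ that are awarded to $S$ in every split that involves both them and $S$.
4. Put $m_S=\max\{L,|C_S|\}$. While the sum of $m_S$ over the remaining sets exceeds $n-L$, discard a set with $|C_S|<L$.
5. Enlarge each remaining $C_S$ to size $m_S$ with arbitrary unassigned vertices. Divide the other vertices into clusters of size $L$ and one last cluster of size in $[L,2L)$.

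Step 2 is well defined because the sets containing a vertex have total weight 1. Subsection 4.1 treats Step 1. Subsection 4.2 bounds the loss in Step 3, and Subsect. 4.3 bounds the cost of reaching a feasible partition.

### 4.1 Solving the Relaxation

The dual of (3) maximizes $\sum_vq_v-\sum_\tau\lambda_\tau$ subject to $0\le\lambda_\tau\le\pi_\tau$ and
$$F(S):=c(S)+\sum_{\tau:\,|S\cap\tau|\ge2}\lambda_\tau-\sum_{v\in S}q_v\ge0\qquad\text{for all }S\text{ with }|S|\ge L.$$
In the next proof, Case 1 linearizes around a neighbourhood, as in [11]. Case 2 uses the batch sampling method of Goldreich et al. [13], a form of which was applied to correlation clustering in [7].

**Lemma 3.** *Given rational $q$ and $0\le\lambda\le\pi$, one can find in deterministic polynomial time a set $S'$ with $|S'|\ge L$ such that $F(S')\le F(S)+\varepsilon c(S)$ whenever $|S|\ge L$.*

*Proof.* We build a polynomial list of sets and return the best one of size at least $L$. Fix $S$ and let $s=|S|$. Below, to *guess* a quantity means to enumerate all its values. First guess $s$.

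On binary variables, the indicator of $x_u+x_v+x_w\ge2$ equals $x_ux_v+x_ux_w+x_vx_w-2x_ux_vx_w$. By (1), we therefore have $F(Y)=|Y|^2/2+f(Y)$, where
$$f(Y)=\sum_{v\in Y}f_v+\sum_{uv\in E^+:\ u,v\in Y}f_{uv}+\sum_{\tau\in\mathcal T:\ \tau\subseteq Y}f_\tau,$$
with $f_{uv}=-2+\sum_{\tau\ni u,v}\lambda_\tau$ and $f_\tau=-2\lambda_\tau$. With $H=4/\varepsilon$,
$$|f_{uv}|\le H,\qquad|f_\tau|\le H/d_\tau,\qquad\sum_{\tau\ni u,v}|f_\tau|\le H.\tag{6}$$
Regard $f$ as a multilinear polynomial on $[0,1]^V$. Its second derivatives are at most $2H$ in absolute value, so
$$\big|f(Y)-f(X)-\langle\nabla f(X),\mathbf 1_Y-\mathbf 1_X\rangle\big|\le H|X\triangle Y|^2.\tag{7}$$
It suffices to list a set $Y$ of size $s$ with $f(Y)\le f(S)+\varepsilon c(S)$.

*Case 1: $c(S)\le\varepsilon s^2/(8H)$.* By (1), some $u\in S$ has $|N(u)\triangle S|\le2c(S)/s$. Guess $u$, $|N(u)\setminus S|$ and $|S\setminus N(u)|$. Among the sets obtained from $N(u)$ by these numbers of deletions and additions, find by sorting a set $Y$ minimizing $\langle\nabla f(N(u)),\mathbf 1_Y\rangle$. Two applications of (7) give
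$$f(Y)-f(S)\le8Hc(S)^2/s^2\le\varepsilon c(S).$$

*Case 2: $c(S)>\varepsilon s^2/(8H)$.* Put $R=1+16H/\varepsilon$, and call $v$ *heavy* if $d_v>Rs$. Obtain $g$ from $f$ by deleting all nonlinear monomials that contain a heavy vertex, and adding $2Hs$ to the linear coefficient of every heavy vertex.

By (6), if $|Y|=s$ and $Y$ has $k$ heavy vertices, then $f(Y)\le g(Y)\le f(Y)+4Hsk$. Also $c(Y)\ge(R-1)sk/2$. Hence $g(S)\le f(S)+\varepsilon c(S)/2$. It remains to list a set $Y$ of size $s$ with
$$g(Y)\le g(S)+\theta s^2,\qquad\text{where }\theta=\varepsilon^2/(16H).$$

Let $r=\lceil16H/\theta\rceil$ and $t=\lceil24Rr^2H^2/\theta^2\rceil$. If $s\le r$, guess $S$. Otherwise, fix an order of $V$. Guess a division of $V$ into intervals $V_1,\dots,V_r$ with $s_j:=|S\cap V_j|\le2s/r$, and guess the numbers $s_j$. Starting from $X_0=S$, we define sets $X_1,\dots,X_r$ of size $s$.

Given $X=X_{j-1}$, draw $t$ independent uniform pairs $(u,w)\in X^2$. For each $v\in V$, let $\hat g_v$ be the average over these pairs of
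$$g_v+s\,g_{uv}+\tfrac12s^2g_{uvw},$$
where absent monomials have coefficient zero. Then $\mathbb E\hat g=\nabla g(X)$. For each $u$, (6) gives $\sum_vg_{uv}^2\le RsH^2$ and $\sum_{v,w}g_{uvw}^2\le H^2$. Therefore
$$\mathbb E\|\hat g-\nabla g(X)\|_2^2\le\frac1t\Big(2s\sum_{u\in X}\sum_vg_{uv}^2+\frac{s^2}2\sum_{u\in X}\sum_{v,w}g_{uvw}^2\Big)\le\frac{3RH^2s^3}{t}.$$

Guess $t$ pairs for which the squared error is within this bound. Let $Y_j$ consist of the $s_j$ vertices of $V_j$ with the smallest values $\hat g_v$, and put $X_j=(X_{j-1}\setminus V_j)\cup Y_j$. Then $\langle\hat g,\mathbf 1_{X_j}-\mathbf 1_{X_{j-1}}\rangle\le0$. Inequality (7) also holds for $g$, so the Cauchy–Schwarz inequality gives
$$g(X_j)-g(X_{j-1})\le Hs^2\sqrt{6R/t}+4Hs_j^2 .$$
The sum over $j$ is at most $rHs^2\sqrt{6R/t}+8Hs^2/r\le\theta s^2$. The set $X_r=\bigcup_jY_j$ can be computed from the guesses alone, and there are $n^{O(rt)}$ guesses. □

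**Lemma 4.** *Given $\mathrm{OPT}>0$, one can compute in deterministic polynomial time a solution of (3) with polynomial support and value at most $(1+2\varepsilon)\mathrm{OPT}$.*

*Proof.* Add the inequality $\sum_vq_v-\sum_\tau\lambda_\tau\ge(1+2\varepsilon)\mathrm{OPT}$ to the dual. Suppose $(q,\lambda)$ satisfies it and $0\le\lambda\le\pi$. For an optimal partition $\mathcal O$,
$$\sum_{S\in\mathcal O}\big(F(S)+\varepsilon c(S)\big)\le(1+\varepsilon)\mathrm{OPT}+\sum_\tau\lambda_\tau-\sum_vq_v<0.$$
So Lemma 3 returns a violated constraint.

With this oracle, the ellipsoid method finds a polynomial family of sets whose constraints already make the system infeasible. The dual restricted to this family is feasible at zero and has value below $(1+2\varepsilon)\mathrm{OPT}$. By duality, solving (3) over this family gives the required solution. □

### 4.2 Disagreements Generated by Overlapping Sets

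Two sets have the same leader exactly when the first vertex of their union lies in their intersection. Thus, for $S\ne T$,
$$\Pr[S\in\mathcal S]=z_S,\qquad\Pr[S,T\in\mathcal S]=z_Sz_T\big(1-J(S,T)\big).\tag{8}$$
The next lemma bounds the contribution of one pair by three terms. They will be charged to the three terms of (4).

**Lemma 5.** *Let $S\ne T$, $a=|S\setminus T|$ and $b=|T\setminus S|$. Then*
$$\big(1-J(S,T)\big)\ell(S,T)\le\sum_{v\in S\cap T}\left[\frac23(a+b)+\frac83\cdot\frac{\alpha_v\beta_v}{2\iota_v+\alpha_v+\beta_v}+\frac13\left(\frac{a(\iota_v-a)}{|S|}+\frac{b(\iota_v-b)}{|T|}\right)\right].$$

*Proof.* We may assume $i:=|S\cap T|>0$. Divide $a,b,i,\alpha_v,\beta_v,\iota_v$ and $\ell(S,T)$ by $|S\cup T|$, keeping their names. Now $a+b+i=1$, and $\sigma:=a+b=1-J(S,T)$.

Let $\kappa=1$ if $i\ge1/3$, and $\kappa=2/3$ otherwise. Put $p=\sigma+\kappa(a-b)$ and $p'=\sigma-\kappa(a-b)$. Average the two bounds in (5) with the nonnegative weights $p/(2\sigma)$ and $p'/(2\sigma)$. It then suffices to prove, for $0<\iota\le i$, $0\le\alpha\le a$ and $0\le\beta\le b$, that
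$$\begin{aligned}
&\sigma\iota+p\min\{\beta,\alpha+\iota\}+p'\min\{\alpha,\beta+\iota\}\\
&\qquad\le\frac23\sigma+\frac83\cdot\frac{\alpha\beta}{2\iota+\alpha+\beta}+\frac13\left(\frac{a(\iota-a)}{i+a}+\frac{b(\iota-b)}{i+b}\right).
\end{aligned}\tag{9}$$

*Reductions.* We have
$$\frac a{i+a}=\sigma-\frac{bi}{i+a}\le\sigma,\qquad\frac b{i+b}=\sigma-\frac{ai}{i+b}\le\sigma.\tag{10}$$
So the left side of (9) minus the right side is nondecreasing in $\iota$, and we may take $\iota=i$. If $\alpha>\beta+i$, lowering $\alpha$ to $\beta+i$ preserves the left side and does not increase the right side. The same holds with $\alpha$ and $\beta$ exchanged. By symmetry, we may thus assume $0\le x:=\alpha-\beta\le i$.

The left side of (9) is now $\sigma i+M$, where
$$M=p\beta+p'\alpha=2a\beta+2b\alpha+(1-\kappa)(a-b)x.$$
By (10),
$$\begin{aligned}
\frac23\sigma+\frac13\left(\frac{a(i-a)}{i+a}+\frac{b(i-b)}{i+b}\right)-\sigma i
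&=\sigma^2-\frac23\left(\frac{a^2}{i+a}+\frac{b^2}{i+b}\right)\\
&=\frac{\sigma^2}3+\frac{2abi}3\left(\frac1{i+a}+\frac1{i+b}\right)\ge\frac{\sigma^2}3+\frac{8abi}{3(1+i)}.
\end{aligned}$$
It remains to show that
$$Z:=\sigma^2+\frac{8abi}{1+i}+\frac{8\alpha\beta}{2i+\alpha+\beta}-3M\ge0.$$

Put $\bar a=a-\alpha$, $\bar b=b-\beta$, $\delta=\bar a+\bar b$, and
$$\chi=\frac{2-6i}{1+i},\qquad\Gamma=\frac{8\alpha\beta}{(1+i)(2i+\alpha+\beta)}.$$
The identities $a\beta+b\alpha=ab+\alpha\beta-\bar a\bar b$ and $1+i=2i+\alpha+\beta+\delta$ give
$$Z=(a-b)^2-3(1-\kappa)(a-b)x+6\bar a\bar b+\Gamma\delta-\chi(ab-\alpha\beta).$$

*Case 1: $i\ge1/3$.* Here $\kappa=1$ and $\chi\le0$, so $Z\ge0$.

*Case 2: $i<1/3$.* Here $\kappa=2/3$ and $0<\chi\le2$. We have $a-b=x+\bar a-\bar b$. Since $\beta\le\alpha$, we also have $ab-\alpha\beta\le\alpha\delta+\bar a\bar b$. Hence
$$Z\ge x(\bar a-\bar b)+(\bar a-\bar b)^2+4\bar a\bar b+\Gamma\delta-\chi\alpha\delta\ge\delta\,(\delta-x+\Gamma-\chi\alpha).$$
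As $x-\delta=2\alpha-1+i$, the last factor is nonnegative exactly when
$$(1-i)(4\alpha-1-i)\le\frac{8\alpha\beta}{2i+\alpha+\beta}.$$
This is clear if $4\alpha\le1+i$. Otherwise $\alpha>i$. Since $\beta\ge\alpha-i$, the right side is then at least $8\alpha(\alpha-i)/(2\alpha+i)$. Finally,
$$\begin{aligned}
8\alpha(\alpha-i)-(1-i)(4\alpha-1-i)(2\alpha+i)&=8i\alpha^2-8i\alpha+2(1-i)^2\alpha+i(1-i^2)\\
&\ge8i\left(\alpha-\tfrac13\right)^2\ge0,
\end{aligned}$$
where we used $2(1-i)^2\ge8i/3$ and $1-i^2\ge8/9$. □

**Lemma 6.** *For every solution $(z,\xi)$ of (3), the random family $\mathcal S$ satisfies*
$$\mathbb E\sum_{\{S,T\}\subseteq\mathcal S}\ell(S,T)\le\Big(\frac43+4\varepsilon\Big)c(z)+\sum_{\tau\in\mathcal T}\pi_\tau\xi_\tau,$$
*where the sum is over unordered pairs of distinct sets.*

*Proof.* By (8), the expectation is at most the sum, over ordered pairs $(S,T)$, of $z_Sz_T/2$ times the right side of Lemma 5. We may include the pairs with $S=T$, for which that side vanishes. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the contributions of its three terms. Write $\mathbb E_v$ for the expectation over independent sets $S,T\ni v$ drawn according to $z$.

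*The first term.* We have $\mathbb E_v|S\triangle T|=2\sum_wy_{vw}(1-y_{vw})$. Therefore
$$\Sigma_1=\frac13\sum_v\mathbb E_v|S\triangle T|=\frac43\mathrm{var}(z).$$

*The second term.* Here we use a sum of squares, in the spirit of the covariance arguments of [4, 11]. Fix $v$. Put $X=N(v)\cap S$, $Y=N(v)\cap T$ and $m=|N(v)\setminus(S\cup T)|$. Then
$$|X|+|Y|=2\iota_v+\alpha_v+\beta_v,\qquad d_v|X\cap Y|-|X||Y|=m\iota_v-\alpha_v\beta_v.$$
For $w\in N(v)$, let $\phi_w(t)=\mathbb E_v\big[t^{|X|}\mathbf 1_{w\in X}\big]$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E_v\frac{m\iota_v-\alpha_v\beta_v}{|X|+|Y|}=\int_0^1\Big[d_v\sum_{w\in N(v)}\phi_w(t)^2-\Big(\sum_{w\in N(v)}\phi_w(t)\Big)^2\Big]\frac{dt}t\ge0.$$
Since $\iota_v\le(|X|+|Y|)/2$, it follows that
$$\mathbb E_v\frac{\alpha_v\beta_v}{|X|+|Y|}\le\frac12\mathbb E_vm=\frac12\sum_{w\in N(v)}(1-y_{vw})^2.$$
Summing over $v$ gives $\Sigma_2\le\frac43\sum_{uv\in E^+}(1-y_{uv})^2$.

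*The third term.* By symmetry,
$$\Sigma_3=\frac13\sum_{S,T}\frac{z_Sz_T}{|S|}\sum_{v\in S\cap T}a(\iota_v-a),\qquad a=|S\setminus T|.$$
Fix $S$, and consider the triples $(u,v,w)\in S^3$ with $w\in N(v)$. Exactly $a\sum_{v\in S\cap T}\iota_v$ of them have $v,w\in T$ and $u\notin T$. At most $a^2|S\cap T|$ of them have $u\in T$ and $v,w\notin T$.

For one such triple, take the total weight of the sets $T$ of the first kind minus that of the second kind. If two entries of the triple coincide, this difference is zero. Otherwise put $\tau=\{u,v,w\}$ and $y_\tau=\sum_{T\supseteq\tau}z_T$. The difference is
$$\eta_\tau:=(y_{vw}-y_\tau)-(1-y_{uv}-y_{uw}+y_\tau)=\sum_{T:\,|T\cap\tau|\ge2}z_T-1.$$
Each three-element set $\tau$ arises from $2e(\tau)$ ordered triples. With $\omega_\tau=\sum_{S\supseteq\tau}z_S/|S|$, we obtain
$$\Sigma_3\le\frac23\sum_{|\tau|=3}e(\tau)\,\omega_\tau\eta_\tau.$$

Suppose $\tau=\{u,v,w\}$ contains a negative edge $uv$. Then $e(\tau)\le2$. Moreover $\eta_\tau\le y_{uv}$, because $y_{uw}+y_{vw}-y_\tau\le1$. Since $\sum_{\tau\ni u,v}\omega_\tau\le y_{uv}$, all such sets $\tau$ together contribute at most $\frac43\sum_{uv\in E^-}y_{uv}^2$.

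A triangle $\tau\in\mathcal T$ contributes $2\omega_\tau\eta_\tau$, and $\eta_\tau\le\min\{1,\xi_\tau\}$. The sets $S$ with $|S|\ge\varepsilon d_\tau$ add at most $1/(\varepsilon d_\tau)$ to $\omega_\tau$, so they account for at most $\pi_\tau\xi_\tau$.

For any other $S\supseteq\tau$, some $u\in\tau$ has $|S|<\varepsilon d_u$, and hence $|S|\le2\varepsilon|N(u)\triangle S|$. Each vertex lies in at most $|S|^2/2$ triangles inside $S$. So these sets account, over all triangles, for at most
$$\sum_Sz_S\sum_{u\in S:\ |S|<\varepsilon d_u}|S|\le4\varepsilon\,c(z).$$
Adding the bounds on $\Sigma_1,\Sigma_2,\Sigma_3$ and using (4) proves the lemma. □

### 4.3 Disagreements Generated by the Lower Bound

Put $\Delta=\big|\sum_{S\in\mathcal S}|S|-n\big|$, and define
$$\Phi(\mathcal S)=|E^+|+\sum_{S\in\mathcal S}\left[\binom{|S|}2-2e(S)\right]+\sum_{\{S,T\}\subseteq\mathcal S}\ell(S,T)+\varepsilon\Delta^2.$$

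**Lemma 7.** *An outcome of Step 2 with $\Phi(\mathcal S)\le(7/3+6\varepsilon)(1+2\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time.*

*Proof.* By (8) and (4), the first two terms of $\Phi$ together have expectation $c(z)$. Note that $\sum_Sz_S|S|=n$ and $|S||T|\ge|S\cap T||S\cup T|$. So (8) also gives
$$\begin{aligned}
\mathbb E\Delta^2&=\sum_Sz_S|S|^2-\sum_{S,T}z_Sz_TJ(S,T)|S||T|\\
&\le\sum_Sz_S|S|^2-\sum_{S,T}z_Sz_T|S\cap T|^2=2\,\mathrm{var}(z)\le2c(z).
\end{aligned}$$
By Lemmas 4 and 6, $\mathbb E\Phi$ is within the stated bound.

Now apply the method of conditional expectations. Fix the order one position at a time, and then fix the choices of the leaders. The function $\Phi$ is quadratic in the indicators of the open sets, so only probabilities for single sets and pairs are needed. Given a prefix of the order, each set $S$ is still opened with probability $z_S$. If the prefix meets $S\cup T$, it determines whether $S$ and $T$ have the same leader. If not, this event has probability $J(S,T)$. Once the order is fixed, the leaders act independently. Hence all conditional expectations can be computed in polynomial time. □

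**Lemma 8.** *Steps 3–5 produce a feasible partition of cost at most*
$$\Phi(\mathcal S)+2d(W)+(3+1/\varepsilon)L^2.$$

*Proof.* The sets $C_S$ are disjoint and avoid $W$, so $\sum_S|C_S|\le n-L$. Thus whenever $\sum_Sm_S>n-L$, some remaining set has $|C_S|<L$, and Step 4 can proceed. After the enlargement in Step 5, the number of vertices left is $n-\sum_Sm_S\ge L$. So the output is feasible.

We estimate the two sums in (2). After Step 3,
$$2\sum_{S\in\mathcal S}e(C_S)\ge2\sum_{S\in\mathcal S}e(S)-\sum_{\{S,T\}\subseteq\mathcal S}\ell(S,T)-2d(W).$$
Initially $\sum_Sm_S\le n+\Delta$, and each discarded set lowers this sum by $L$. So at most $\Delta/L+2$ sets are discarded. Each of them has $2e(C_S)\le L^2$. Step 4 therefore lowers the left side by at most $L\Delta+2L^2$. Step 5 loses no further positive edges.

Next, $\binom m2=\frac{m(L-1)}2+\frac{m(m-L)}2$ and $L\le m_S\le|S|$. The number of pairs inside output clusters is thus at most
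$$\frac{n(L-1)}2+\sum_{S\in\mathcal S}\frac{|S|(|S|-L)}2+L^2\le\sum_{S\in\mathcal S}\binom{|S|}2+\frac{L\Delta}2+L^2,$$
where the term $L^2$ accounts for the last cluster. By (2), the cost is at most
$$\Phi(\mathcal S)-\varepsilon\Delta^2+\tfrac32L\Delta+3L^2+2d(W).$$
The lemma follows from $\frac32L\Delta\le\varepsilon\Delta^2+L^2/\varepsilon$. □

When the additive terms in Lemma 8 are not negligible, assumption (A) turns out to hold. The two algorithms together therefore give the main result.

**Theorem 2.** *For every fixed $\varepsilon>0$, the lower bounded correlation clustering problem on unweighted labelled complete graphs, with $L$ part of the input, has a deterministic polynomial time $(7/3+\varepsilon)$-approximation algorithm.*

*Proof.* Put $K=1/\varepsilon^2$. Try every integer from $0$ to $\binom n2$ as the value of $\mathrm{OPT}$. For each guess, run Algorithm 1 with $D=L$ and with $D=\max\{L,\varepsilon\,\mathrm{OPT}/(2L)\}$. For each positive guess, also run Algorithm 2, abandoning the run if the oracle in Lemma 4 fails to return a violated constraint. Return the best partition found. All candidates are feasible, so it suffices to consider the correct guess.

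*Case 1: $\mathrm{OPT}<L^2/\varepsilon^2$.* Theorem 1 applies with $D=L$.

*Case 2: $\mathrm{OPT}\ge L^2/\varepsilon^2$ and $d(W)>\varepsilon\,\mathrm{OPT}$.* Let $D=\varepsilon\,\mathrm{OPT}/(2L)$. Then $D\ge L$ and $\mathrm{OPT}=2LD/\varepsilon\le KLD$. Every $v\notin W$ has $d_v\ge d(W)/L>2D$. If such a vertex lies in an optimal cluster of size less than $D$, then it meets more than $D$ disagreements. So there are at most $2\,\mathrm{OPT}/D$ vertices of this kind. Since $|W|=L\le\mathrm{OPT}/D$, assumption (A) holds, and Theorem 1 applies.

*Case 3: $\mathrm{OPT}\ge L^2/\varepsilon^2$ and $d(W)\le\varepsilon\,\mathrm{OPT}$.* By Lemmas 7 and 8, the output of Algorithm 2 costs at most
$$\Big[\Big(\frac73+6\varepsilon\Big)(1+2\varepsilon)+3\varepsilon+3\varepsilon^2\Big]\mathrm{OPT}\le\Big(\frac73+22\varepsilon\Big)\mathrm{OPT}.$$

Rescaling $\varepsilon$ completes the proof. □

## 5 Discussions

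Theorem 2 removes the dominance assumptions of [15] and lowers the ratio from 20 to $7/3+\varepsilon$. The following questions remain.

- The problem is APX-hard already for $L=1$ [5], but we have no lower bound close to $7/3$. Is the ratio 2 attainable? Does the size constraint make approximation strictly harder?
- The exponent of our running time depends heavily on $\varepsilon$. Can a fast combinatorial algorithm achieve a comparable ratio?
- Step 5 of Algorithm 2 relies on the fact that any vertex can fill any cluster. Is there a constant ratio when each vertex has its own lower bound on the size of its cluster?
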